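# TWO CLOCKS: A SHORT PROOF OF THE RE-EXAMINATION THEOREM FOR AGE-AWARE DATA SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data selection with cached scores saves rollouts in reinforcement fine-tuning, but a prompt with a low score may never be scored again. Order-RFT counters this with a linear age bonus, and its main theorem states a geometric and a binomial bound on the time until a prompt is next selected. The apparent difficulty is that the ranking keeps changing during the wait. We give a three-paragraph proof of the full theorem that never computes a selection probability. One deterministic observation shows that the delay is at most the smaller of two waiting times for independent trials, one geometric and one negative binomial. The stated bounds are their tails and means. The same observation gives a joint bound that implies both.

## 1 INTRODUCTION

Dynamic data selection concentrates training on the samples that currently look most useful. Ordered SGD (Kawaguchi & Lu, 2020) draws a uniform window of samples and keeps the $q$ with the largest losses. OrderDP (Jin et al., 2026) applies this rule to cached scores, refreshing only those of the samples it keeps. Since a low cached score can then prevent its own correction, Order-RFT (Anonymous, 2027) adds a bonus proportional to the time since a prompt was last selected. Its Theorem 3.4 bounds the resulting delay.

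Favoring items that have waited is an old idea. In queueing, it underlies the dynamic priorities of Jackson (1961) and Kleinrock (1964). In concurrent programming, the bakery algorithm (Lamport, 1974) prevents starvation because a process that has been served rejoins behind those already waiting. The same principle drives the proof below.

However, a prompt in Order-RFT competes only inside a random window, and against scores that depend on the whole training history. The Order-RFT paper proves the basic priority comparison and gives a one-sentence counting argument for the binomial bound. **Both ideas are theirs, and we use both.** Its appendix plans to handle the changing ranking by conditioning at every step, but completes neither delay bound (Section 4). We know of no other proof. Ours rests on three observations:

❶ *The competitors can be fixed in advance.* Once the prompt is old enough, the batches that defeat it are disjoint $q$-element subsets of one fixed set $S$.

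❷ *This fact gives both bounds.* Containment in $S$ restricts which windows the prompt can lose. Disjointness restricts how many it can lose.

❸ *The remaining randomness is independent.* Both restrictions refer only to the windows, so scores and rankings never enter a probability calculation.

We prove the theorem with its original hypotheses and constants, for any tie-breaking rule. The only outside facts needed are the tails and means of geometric and negative binomial variables. The estimator bound of Order-RFT (its Proposition 3.3) is a separate result, which we neither use nor treat.

## 2 PRELIMINARIES

**Selection rule.** There are $n$ prompts, and $1\le q\le s\le n$. Before step $t\ge1$, prompt $j$ has a cached score $\widehat u_j^t$ and a timestamp $\tau_j^t$. The timestamp is the last step before $t$ at which $j$ was selected, or $0$ if there is none. The priority of $j$ is

$$p_j^t=\widehat u_j^t+\beta\,(t-\tau_j^t).\tag{1}$$

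Let $\mathcal F_t$ be the history through step $t$. The window $\mathcal B_t$ is a uniform $s$-element subset of $\{1,\dots,n\}$, independent of $\mathcal F_{t-1}$. The selected batch $\mathcal Q_t$ consists of $q$ members of $\mathcal B_t$ of highest priority.

**Visits and delay.** Fix a prompt $i$ with timestamp $\tau_i$. It is *waiting* at step $t$ if $\tau_i^t=\tau_i$. Step $t$ is a *visit* if $i\in\mathcal B_t$, which has probability $p=s/n$. From a finite stopping time $a$ at which $i$ is waiting, the delay is

$$D_i=\inf\{k\ge0:\ i\in\mathcal Q_{a+k}\}.$$

One could instead condition just before window $a$ is drawn and count step $a$ as the first trial. Our proof covers that convention too, with the list of future windows starting at $\mathcal B_a$. Out-of-range binomial coefficients are zero, and $0^0=1$.

## 3 MAIN RESULT

### 3.1 The Re-examination Guarantee

**Theorem 3.1** (Theorem 3.4 of Anonymous, 2027)**.** *Suppose that $\beta>0$ and $|\widehat u_j^t|\le B_u$ for all $j,t$. Define*

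$$h=\lceil 2B_u/\beta\rceil+1,\qquad O_i(t)=\{j\ne i:\tau_j^t<\tau_i+h\},$$

$$H_{n,s,q}(M)=\sum_{k=0}^{q-1}\frac{\binom Mk\binom{n-1-M}{s-1-k}}{\binom{n-1}{s-1}}.$$

*Let $a\ge\tau_i+h$ be a finite stopping time at which $i$ is waiting, and let $K\ge0$ be an integer.*

*(a) If $i$ is waiting at a step $t\ge\tau_i+h$, then $p_i^t>p_j^t$ for every $j$ with $\tau_j^t\ge\tau_i+h$.*

*(b) If $|O_i(a)|\le M\le n-1$ and $H=H_{n,s,q}(M)>0$, then*

$$\mathbb P(D_i>K\mid\mathcal F_a)\le(1-pH)^K,\qquad \mathbb E[D_i\mid\mathcal F_a]\le\frac{n}{sH}.\tag{2}$$

*When $M\le q-1$, we have $H=1$, and $i$ is selected at its next visit.*

*(c) Whatever the size of $O_i(a)$, with $r=\lfloor(n-1)/q\rfloor+1$,*

$$\mathbb P(D_i>K\mid\mathcal F_a)\le\mathbb P(\mathrm{Bin}(K,p)<r),\qquad \mathbb E[D_i\mid\mathcal F_a]\le\frac rp.\tag{3}$$

### 3.2 Two Clocks

Take any integer $M$ with $|O_i(a)|\le M\le n-1$. Enlarge $O_i(a)$ to a set $S$ of exactly $M$ prompts by adding the smallest available indices other than $i$. Thus $S$ is determined by $\mathcal F_a$. Read the windows $\mathcal B_{a+1},\mathcal B_{a+2},\dots$ in order, and define two clocks:

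- $U$ counts the windows up to and including the first that contains $i$ and fewer than $q$ members of $S$.
- $V$ counts the windows up to and including the $(\lfloor M/q\rfloor+1)$-th that contains $i$.

The proof, given in full in Appendix A.1, shows that on every sample path

$$D_i\le\min(U,V).\tag{4}$$

Part (b) is then read from the law of $U$, and part (c) from the law of $V$. Keeping the minimum gives slightly more.

**Corollary 3.2** (Joint delay bound)**.** *In the setting of Theorem 3.1, let $|O_i(a)|\le M\le n-1$, $m=\lfloor M/q\rfloor$ and $H=H_{n,s,q}(M)$, which may be zero. Then*

$$\mathbb P(D_i>K\mid\mathcal F_a)\le\sum_{k=0}^{\min(K,m)}\binom Kk p^k(1-p)^{K-k}(1-H)^k,\qquad \mathbb E[D_i\mid\mathcal F_a]\le\frac1p\sum_{k=0}^{m}(1-H)^k.\tag{5}$$

Dropping the restriction $k\le m$ recovers (2). Dropping the factor $(1-H)^k$ and taking $M=n-1$ recovers (3).

**Connection to Ordered SGD.** The success probability $pH$ of the clock $U$ equals the rank weight $\gamma_{M+1}$ of Kawaguchi & Lu (2020, Theorem 1). Hence $U$ is the time that $i$ would wait under a fixed ranking with exactly the members of $S$ above it. We derive this probability directly.

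## 4 COMPARISON WITH THE EARLIER ARGUMENT

**What was proved.** Appendix C.4 of Anonymous (2027) establishes the priority comparison and the geometric law of the next *visit*. It does not reach (2) or (3), which concern the next *selection*. It also rejects the counting argument, on the ground that competitors refreshed in windows without $i$ could block $i$ repeatedly. That concern is unfounded. By part (a), a competitor refreshed at or after step $a$ stays below $i$ for the rest of the wait, whichever window refreshed it. The counting sentence in that paper's main text is therefore correct.

**What is removed.** The fair benchmark is a completion of that paper's outline by its announced method of repeated conditioning.

| Task | Completing the outline | Present proof |
|---|---|---|
| Control the competitors | Track the random sets $O_i(t)$ and show that they shrink | Use one fixed set $S$ |
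| Prove (2) | Bound the selection probability given each history, compare $H_{n,s,q}(\lvert O_i(t)\rvert)$ with $H_{n,s,q}(M)$, and induct on $K$ | Read it from (4) |
| Prove (3) | Give a separate counting argument | Read it from (4) |

The count behind $D_i\le V$ is essentially the one in Order-RFT. The saving is that, once phrased for a fixed set, the same step also proves $D_i\le U$. The adaptive argument for (2) is then unnecessary.

## 5 CONCLUSION

An old prompt can lose only to disjoint batches drawn from a fixed set. This fact bounds its delay by two clocks that depend only on the future windows, and both re-examination bounds of Order-RFT follow. The argument applies to any bounded scores, however they are produced.

## A DETAILED PROOFS

### A.1 Priority and re-examination

*Proof of Theorem 3.1.* If $i$ is waiting at step $t$ and $\tau_j^t\ge\tau_i+h$, then (1) gives

$$p_i^t-p_j^t=\widehat u_i^t-\widehat u_j^t+\beta(\tau_j^t-\tau_i)\ge-2B_u+\beta h>0.$$

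This is (a).

Take $S,U,V$ as in Section 3.2, and call a visit $t$ *lost* if $a\le t<a+D_i$. At a lost visit, every $j\in\mathcal Q_t$ has $j\ne i$ and $p_j^t\ge p_i^t$, so (a) forces $\tau_j^t<\tau_i+h\le a$. Hence $t$ is the first selection of $j$ from step $a$ onward, and $\tau_j^a=\tau_j^t$ places $j$ in $O_i(a)\subseteq S$. Therefore **the batches selected at lost visits are pairwise disjoint $q$-element subsets of $S$.** In particular, the window of each lost visit contains at least $q$ members of $S$, and at most $\lfloor M/q\rfloor$ visits are lost. These two facts give $D_i\le U$ and $D_i\le V$, which is (4).

Given $\mathcal F_a$, the set $S$ is fixed and the windows after $a$ are independent and uniform, since this holds on each event $\{a=t\}\in\mathcal F_t$. A window contains $i$ with probability $p$. Given that it does, its other members form a uniform $(s-1)$-subset of the other $n-1$ prompts, and so include fewer than $q$ members of $S$ with probability $H_{n,s,q}(M)=H$. Thus $U$ is geometric, with tail $(1-pH)^K$ and mean $1/(pH)$, which proves (2). If $M\le q-1$, no window contains $q$ members of $S$, so $H=1$ and no visit is lost. Finally, the choice $M=n-1$ is always allowed. It makes $V$ the time of the $r$-th success in independent trials of probability $p$, with tail $\mathbb P(\mathrm{Bin}(K,p)<r)$ and mean $r/p$. This proves (3). $\square$

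### A.2 The joint bound

*Proof of Corollary 3.2.* Condition on $\mathcal F_a$. A window omits $i$ with probability $1-p$. It contains $i$ and at least $q$ members of $S$ with probability $p(1-H)$. The event $\min(U,V)>K$ says that each of the first $K$ windows is of one of these two kinds, and that at most $m$ are of the second kind. Its probability is the first sum in (5), so (4) gives the tail bound. Summing over $K\ge0$ and using $\sum_{K\ge k}\binom Kk(1-p)^{K-k}=p^{-k-1}$ gives the bound on the mean. $\square$

**Toy example.** Let $n=5$, $s=3$, $q=2$, $i=1$ and $S=O_1(a)=\{2,3\}$. Prompt $1$ lies in six of the ten possible windows. It can lose only the window $\{1,2,3\}$, and only once. Here $p=3/5$ and $H=5/6$, so (2), (3) and (5) bound the mean delay by $2$, $5$ and $35/18$, respectively.
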